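# The Minimax Distortion of Large Jammed Gaussian Sensor Networks with Private Seeds and No Common Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source is observed in noise by $M$ transmitters and $K$ adversarial sensors, all connected to one Gaussian multiple access channel. The adversaries know the code and share randomness, but not observations. The transmitters have no common key, although each may share an independent private seed with the receiver. For arbitrary powers and observation noises, we give a formula for the minimax mean squared error over all block codes, with an explicit error term. The error vanishes, for example, when the powers are comparable and $K\gg\sqrt M$. One short seed, held by one transmitter, suffices.

When each group is large and symmetric, and jamming dominates the channel noise, the normalized distortion tends to $1/(1+\max_{d\ge1}(\Gamma\rho_T^d-\rho_A^d)_+)$. Here $\Gamma$ is the ratio of the coherent powers of the two groups, and $\rho_T,\rho_A$ are their squared correlations with the source. The limit is attained by polynomial codes of degree $d$. If the adversaries have the noisier observations, every degree is optimal for some $\Gamma$, and no finite power ratio blinds the receiver, although a finite ratio blinds all linear codes. With no seed at all the formula can fail, but uncoded transmission can still be strictly suboptimal.

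**Keywords:** Sensor networks, correlated jamming, Stackelberg games, Hermite polynomials, Hurwitz–Radon matrices

## I. Introduction

Uncoded transmission is optimal in the symmetric Gaussian sensor network [4] and in certain matched extensions of it [5]. It also solves several point-to-point jamming games [6]–[8]. Akyol, Rose and Başar [1] joined these two lines of work by letting some sensors act as adversaries. If all transmitters and the receiver *coordinate* through a secret sequence of signs, the adversaries can do no better than add Gaussian noise. The central question of [1] is how much is lost without coordination.

The answer proposed in [1], and extended to partial coordination in [2], [3], is that the transmitters remain uncoded and the adversaries cancel part of their signal. The argument takes the adversaries' encoder to be a negative multiple of the transmitters' encoder. Large networks and asymmetric networks are listed as open problems in [1]. The asymmetric analysis in [3] is restricted to linear strategies.

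In this paper, we solve the large-network problem, including the asymmetric case, for transmitters that may share private seeds with the receiver but share nothing with each other. Theorem 1 gives the general formula, and Theorem 2 evaluates it when each group is symmetric. For large symmetric groups and negligible channel noise, the distortion is $1/(1+\mathrm{snr})$, with the following values.

| Transmitters | snr |
|---|---|
| Common key [1] | $\Gamma\rho_T$ |
| Private seeds, linear encoders | $(\Gamma\rho_T-\rho_A)_+$ |
| Private seeds, arbitrary encoders | $\max_{d\ge1}(\Gamma\rho_T^d-\rho_A^d)_+$ |

Thus the optimal encoders are in general nonlinear. By Witsenhausen's lemma [9], linear maps add most coherently over the channel, but for the same reason they are the easiest to cancel. Raising the degree by one costs the transmitters a factor $\rho_T$ in coherent power, and costs the adversaries a factor $\rho_A$ in cancelling power. Our code realizes this trade with no further loss. Each transmitter rotates its observations by a matrix computed from a few of its own samples. The transmitters never agree on this matrix, but their matrices add up to a multiple of an orthogonal matrix.

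We then consider fully deterministic encoders. The formula remains valid in the limit where the receiver has an arbitrarily faint observation of its own. Without seeds or such an observation it can fail, and we do not determine the value. Theorem 3 shows, however, that uncoded transmission can be strictly suboptimal there too.

Several ingredients have precedents. Splitting the jamming power between cancellation and noise goes back to [6], [7], and is called "scale and babble" in [10]. Hermite expansions were applied to Gaussian networks in [11]. Correlated observations replace a common key in [12]. The matrices we use are those of orthogonal space-time codes [13]. A short key selects among candidate decodings in [14], and our seed plays a similar role through the sketch of [15]. The attack in Theorem 3 is a form of symmetrization [16].

## II. Problem Definition

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\cdot\|$ for the $\ell^2$ norm of a sequence indexed by $d\ge1$, and $x_+=\max(x,0)$. The index $m\in[1:M]$ denotes a transmitter and $k\in[M+1:M+K]$ an adversary.

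The network is that of [1], with the source and observations scaled to unit variance. In a block of length $N$, sensor $j$ observes
$$U_j=\sqrt{\rho_j}\,S+\sqrt{1-\rho_j}\,W_j,\qquad 0<\rho_j<1,$$
where $S$ and the $W_j$ are independent $\mathcal N(0,I_N)$ vectors. It sends $X_j\in\mathbb R^N$ with $\mathbb E|X_j|^2\le NP_j$, where $P_j>0$. The receiver observes
$$Y=\sum_{j=1}^{M+K}X_j+Z,$$
with independent noise $Z\sim\mathcal N(0,\sigma^2I_N)$ and $\sigma^2>0$. The cost is $J=\mathbb E|S-\hat S|^2/N$. The receiver is *blinded* if it cannot do better than $J=1$.

A *code* consists of Borel maps
$$X_m=g_m(U_m,\gamma_m),\qquad \hat S=h(Y,\gamma_1,\dots,\gamma_M).$$
An *attack*, chosen with knowledge of the code, consists of a random variable $\theta$ and Borel maps $X_k=g_k(U_k,\theta)$. The seeds $\gamma_1,\dots,\gamma_M$ and $\theta$ are independent of each other, of the source and of the noises. We study the Stackelberg value
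$$J_{\rm seed}=\inf_{N,\ \text{code}}\ \sup_{\text{attack}}J .$$
We write $J_{\rm det}$ for the same quantity without seeds, which is the second setting of [1]. Clearly $J_{\rm seed}\le J_{\rm det}$.

Put
$$\Lambda=\Big(\sum_k\sqrt{P_k}\Big)^2,\qquad Q=\sum_{j=1}^{M+K}P_j,\qquad \varepsilon=\frac Q\Lambda .$$
For comparable powers, $\varepsilon$ has order $(M+K)/K^2$.

We call the network *symmetric* if all transmitters have parameters $(\rho_T,P_T)$ and all adversaries have parameters $(\rho_A,P_A)$. Then $\Lambda=K^2P_A$, and we put $\Pi=M^2P_T$. The *large-network limit* keeps $\rho_T,\rho_A$ fixed and takes
$$M,K\to\infty,\qquad \Pi/\Lambda\to\Gamma\in(0,\infty),\qquad \sigma^2/\Lambda\to0. \tag{1}$$
In this limit $\varepsilon\to0$.

## III. Problem Setting A: Private Seeds

The game reduces to an allocation of power among polynomial degrees $d\ge1$. A transmitter allocation is an array $a_{m,d}\ge0$ with $\sum_da_{m,d}^2\le P_m$. An adversarial allocation is a real array $b_{k,d}$ with $\sum_db_{k,d}^2\le P_k$. Its unused amplitude is
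$$b_{k,0}=\Big(P_k-\sum_{d\ge1}b_{k,d}^2\Big)^{1/2}.$$
Define
$$t_d(a)=\sum_ma_{m,d}\rho_m^{d/2},\qquad s_d(b)=\sum_kb_{k,d}\rho_k^{d/2},\qquad \nu(b)=\sigma^2+\Big(\sum_kb_{k,0}\Big)^2,$$
and
$$F(t)=\inf_b\frac{\|t-s(b)\|^2}{\nu(b)},\qquad \eta=\sup_aF(t(a)). \tag{2}$$

**Theorem 1.** *For every network of Section II,*
$$\Big|J_{\rm seed}-\frac1{1+\eta}\Big|\le2\varepsilon^{1/4}.$$
*The upper bound holds even if only one transmitter has a seed, of $O(\log N)$ bits.*

*Proof.* We may assume $\varepsilon\le1$. Write $\delta=\sqrt\varepsilon$ and $\psi(x)=1/(1+x^2)$. We use the Hermite spaces $\mathcal H_d$ of Appendix A, the matrices $C(w)$ of Appendix B, and the elementary Lemma 3 of Appendix C.

**Lower bound.** Fix a code. Average each encoder over its seed and expand the result:
$$\mathbb E_{\gamma_m}g_m(\cdot,\gamma_m)=\sum_{d\ge0}p_{m,d},\qquad p_{m,d}\in\mathcal H_d.$$
By Jensen's inequality,
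$$a_{m,d}^2=\mathbb E|p_{m,d}(U_m)|^2/N \tag{3}$$
defines a transmitter allocation. For $d\ge1$ write
$$\sum_m\rho_m^{d/2}p_{m,d}=\tau_de_d,\qquad \tau_d\ge0,\quad e_d\in\mathcal H_d,\quad \mathbb E|e_d(S)|^2=N.$$
The triangle inequality gives $\tau_d\le t_d(a)$. Hence $F(\tau)\le\eta$ by Lemma 3(i).

Given an allocation $b$, let the adversaries send
$$X_k=-\sum_{d\ge1}b_{k,d}\,e_d(U_k)+b_{k,0}\,\theta,\qquad\theta\sim\mathcal N(0,I_N). \tag{4}$$
This meets the power constraints. It gives $Y=V+G$, where
$$V=\sum_mX_m-\sum_k\sum_{d\ge1}b_{k,d}\,e_d(U_k),$$
and $G\sim\mathcal N(0,\nu(b)I_N)$ is independent of $S$, $V$ and the seeds $\gamma=(\gamma_m)$. By Lemma 1,
$$\mathbb E[V\mid S]=\mathbb EV+\sum_{d\ge1}(\tau_d-s_d(b))\,e_d(S).$$
Given $S$, the contributions of the $M+K$ sensors to $V$ are independent. Therefore $\mathbb E|V-\mathbb E[V\mid S]|^2\le NQ$. The Gaussian rate-distortion and capacity bounds now give
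$$\frac N2\log\frac1J\le I(S;Y\mid\gamma)\le I(V;Y)\le\frac N2\log\Big(1+\frac{\|\tau-s(b)\|^2+Q}{\nu(b)}\Big). \tag{5}$$

Apply (5) with $b'=(1-\delta)b$ in place of $b$. By Lemma 3(iii),
$$\sqrt{\frac{\|\tau-s(b')\|^2+Q}{\nu(b')}}\le\frac{\|\tau-s(b)\|}{\sqrt{\nu(b)}}+2\sqrt\delta .$$
Taking the infimum over $b$ and using Lemma 3(iv), we obtain
$$\sup_{\text{attack}}J\ \ge\ \frac1{1+F(\tau)}-\frac43\,\varepsilon^{1/4}. \tag{6}$$
Since $F(\tau)\le\eta$, the lower bound follows.

**The code.** By Lemma 3(ii), it suffices to treat an allocation $a$ supported on $d\le D$. Choose integers $r\le q$, put $L=rD$, and let $n$ be a multiple of $2^L$. The block length is $N=q+n$. For $u\in\mathbb R^N$, call the first $q$ coordinates the *prefix*. Call the remaining $n$ coordinates the *body*, denoted by $\bar u$.

Divide the coordinates of $\mathbb R^L$ into $D$ groups of size $r$. Let $\phi_d(u)\in\mathbb R^L$ equal
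$$r^{-1/2}\big(H_{d-1}(u_1),\dots,H_{d-1}(u_r)\big)$$
on group $d$, and zero elsewhere. For the rest of the proof, put
$$e_d(u)=C(\phi_d(u))\,\bar u\in\mathbb R^n. \tag{7}$$
Each coordinate of $e_d$ is a linear combination of products $H_{d-1}(u_i)u_j$ with $i\ne j$. Thus $e_d\in\mathcal H_d$. By Lemma 2, $\mathbb E|e_d(S)|^2=n$.

Each transmitter $m\ge2$ is silent in the prefix and sends
$$\bar X_m=\sqrt{N/n}\,\sum_da_{m,d}\,e_d(U_m).$$

Transmitter 1 is silent in the body. Its seed specifies vectors $\xi_1,\dots,\xi_q\in\{-1,1\}^n$ whose $qn$ entries are uniform and four-wise independent. This requires $O(\log N)$ bits [15]. In slot $i\le q$ it sends
$$X_1(i)=\alpha\langle\xi_i,\bar U_1\rangle,\qquad\alpha^2=NP_1/(nq).$$
All power constraints are met.

The receiver forms the reference vector
$$R=\frac1{q\alpha\sqrt{\rho_1}}\sum_{i=1}^qY(i)\,\xi_i.$$
Let $\mathsf P$ be the orthogonal projection onto the subspace $\{C(w)\bar Y:w\in\mathbb R^L\}$. The receiver estimates the prefix by zero and the body by $\mathsf PR$. By Pythagoras' theorem,
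$$NJ=q+\mathbb E|\mathsf P(R-\bar S)|^2+\mathbb E|\bar S-\mathsf P\bar S|^2. \tag{8}$$
We bound the last two terms for an arbitrary attack.

**The reference error.** Write $Y(i)=X_1(i)+T_i$ for $i\le q$. Then $\sum_i\mathbb ET_i^2\le N(\Lambda+\sigma^2)$, and
$$\sqrt{\rho_1}(R-\bar S)=\Big(\frac1q\sum_i\xi_i\xi_i^{\mathsf T}-I\Big)\bar U_1+\frac1{q\alpha}\sum_iT_i\xi_i+\sqrt{1-\rho_1}\,\bar W_1 .$$
The seed is independent of $(\bar Y,U_1,T)$, and $W_1$ is independent of $\bar Y$.

Let $y$ be a unit vector determined by $\bar Y$. For fixed $y$ and $u$, the variables $\langle\xi_i,y\rangle\langle\xi_i,u\rangle$ are uncorrelated, with mean $\langle y,u\rangle$ and variance at most $2|u|^2$. The inner products of $y$ with the three terms above therefore have mean squares at most
$$\frac{2n}q,\qquad \frac{n(\Lambda+\sigma^2)}{qP_1},\qquad 1,$$
respectively. The range of $\mathsf P$ has dimension at most $L$, so
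$$\frac1n\mathbb E|\mathsf P(R-\bar S)|^2\le\frac{3L}{\rho_1}\Big(\frac2q+\frac{\Lambda+\sigma^2}{qP_1}+\frac1n\Big). \tag{9}$$

**The projection error.** Project each adversarial signal, in $L^2$, onto the functions (7):
$$\sqrt{n/N}\,\bar X_k=-\sum_{d\le D}b_{k,d}\,e_d(U_k)+\Delta_k,\qquad\mathbb E\langle\Delta_k,e_d(U_k)\rangle=0.$$
Set $b_{k,d}=0$ for $d>D$. Then $b$ is an adversarial allocation and $\mathbb E|\Delta_k|^2\le nb_{k,0}^2$. Since $\Delta_k$ is a function of $(U_k,\theta)$, Lemma 1 shows that it is also orthogonal to $e_d(S)$ and to every $e_d(U_j)$.

Put $Y'=\sqrt{n/N}\,\bar Y$ and $v_d=\sum_{m\ge2}a_{m,d}\rho_m^{d/2}-s_d(b)$. Then $Y'$ is the sum of three mutually orthogonal terms:

- The combination of the $e_d(U_j)$. Its conditional mean given $S$ is $\sum_dv_de_d(S)$, and by conditional independence its energy is at most $n(\|v\|^2+Q)$.
- The sum $\sum_k\Delta_k$, of energy at most $n(\sum_kb_{k,0})^2$.
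- The scaled channel noise, of energy at most $n\sigma^2$.

With $c=(\|v\|^2+Q+\nu(b))^{-1}$, it follows that
$$\mathbb E\langle e_d(S),Y'\rangle=nv_d,\qquad\mathbb E|Y'|^2\le n/c. \tag{10}$$

The vector $\mathsf P\bar S$ is at least as close to $\bar S$ as $C(w)Y'$ is, for any $w$. In particular, $w$ may depend on $S$ and on the attack. Choose
$$w=c\sum_dv_d\frac{\phi_d(S)}{|\phi_d(S)|},$$
which is defined almost surely. The $\phi_d$ have disjoint supports, so $|w|=c\|v\|$.

Let $\beta=\max_{d\le D}\operatorname{Var}\big(H_{d-1}(S(1))^2\big)$. Then
$$\mathbb E(1-|\phi_d|)^2\le\mathbb E(1-|\phi_d|^2)^2\le\beta/r.$$
Since the prefix and body of $S$ are independent, Lemma 2 gives
$$\mathbb E\Big|C(w)\bar S-c\sum_dv_de_d(S)\Big|^2\le nc^2\|v\|^2\beta/r .$$
Combine this with (10), the Cauchy–Schwarz inequality and $c\|v\|^2\le1$:
$$\begin{aligned}
\mathbb E|\bar S-C(w)Y'|^2&=n-2\mathbb E\langle C(w)\bar S,Y'\rangle+c^2\|v\|^2\,\mathbb E|Y'|^2\\
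&\le n\big(1-c\|v\|^2+2\sqrt{\beta/r}\big).
\end{aligned} \tag{11}$$
Here $1-c\|v\|^2=\psi(x)$, where $x=\|v\|/\sqrt{\nu(b)+Q}$.

It remains to remove the dependence on $b$. The contribution of transmitter 1 to $t(a)$ has norm at most $\sqrt Q$. With $b'=(1-\delta)b$, Lemma 3(iii) gives
$$\sqrt{F(t(a))}\le\frac{\|v\|+\sqrt Q+\|s(b)-s(b')\|}{\sqrt{\nu(b')}}\le x\sqrt{1+\delta}+2\sqrt\delta .$$
By Lemma 3(iv),
$$\psi(x)\le\frac1{1+F(t(a))}+\frac43\sqrt\delta+\frac\delta4\le\frac1{1+F(t(a))}+2\varepsilon^{1/4}. \tag{12}$$

Together, (8), (9), (11) and (12) bound $J$ uniformly over attacks. Let $n\to\infty$, then $q\to\infty$, then $r\to\infty$, and optimize over $a$. ∎

In a symmetric network, all the power can be placed on one degree.

**Theorem 2.** *For a symmetric network, $\eta=\max_{d\ge1}\eta_d$, where*
$$\eta_d=\begin{cases}\dfrac{\Pi\rho_T^d}{\sigma^2+\Lambda}-\rho_A^d,&\text{if }\rho_A^d(\sigma^2+\Lambda)^2\le\Lambda\Pi\rho_T^d,\\[3mm]\dfrac1{\sigma^2}\Big(\sqrt{\Pi\rho_T^d}-\sqrt{\Lambda\rho_A^d}\Big)_+^2,&\text{otherwise.}\end{cases}$$
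*In the large-network limit (1),*
$$J_{\rm seed}\to\frac1{1+\eta_\infty},\qquad\eta_\infty=\max_{d\ge1}\big(\Gamma\rho_T^d-\rho_A^d\big)_+ . \tag{13}$$

*Proof.* Put $A_d=\sum_ma_{m,d}$ and $B_d=\sum_kb_{k,d}$. The triangle inequality gives
$$\|A\|^2\le\Pi,\qquad\nu(b)\le\sigma^2+\Lambda-\|B\|^2.$$
Identical allocations within each group realize every such $A\ge0$, and every $B$ with $\|B\|^2\le\Lambda$, with equality in the second bound. Thus, for $t_d=A_d\rho_T^{d/2}$ and $\lambda>0$, the inequality $F(t)\ge\lambda$ is equivalent to
$$\sum_d(t_d-B_d\rho_A^{d/2})^2+\lambda\|B\|^2\ge\lambda(\sigma^2+\Lambda)\quad\text{whenever }\|B\|^2\le\Lambda.$$

Minimizing the left side is a convex problem with one strictly feasible constraint, so Lagrange duality applies. Write the multiplier as $\mu-\lambda\ge0$ and minimize over each $B_d$. We find that $F(t)\ge\lambda$ if and only if, for some $\mu\ge\lambda$,
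$$\sum_dA_d^2\,\frac{\mu\rho_T^d}{\mu+\rho_A^d}\ \ge\ \lambda\sigma^2+\mu\Lambda. \tag{14}$$
The left side is linear in the $A_d^2$, and its coefficients tend to zero. Placing the whole budget $\Pi$ on the largest coefficient preserves (14). Hence a single degree suffices.

For degree $d$, put $x^2=\Pi\rho_T^d$, $y^2=\rho_A^d$ and $z=\sigma^2+\Lambda$, with $x,y>0$. The value is
$$\min_{0\le B\le\sqrt\Lambda}\frac{(x-By)^2}{z-B^2}.$$
The derivative of $(x-By)/\sqrt{z-B^2}$ has the sign of $xB-yz$. If $yz/x\le\sqrt\Lambda$, this ratio has a positive minimum at $B=yz/x$, and the value is $x^2/z-y^2$. Otherwise the ratio decreases throughout the interval, and the value is $(x-y\sqrt\Lambda)_+^2/\sigma^2$. This proves the formula for $\eta_d$.

Now take the limit (1). If $\Gamma\rho_T^d>\rho_A^d$, the first case eventually applies and $\eta_d\to\Gamma\rho_T^d-\rho_A^d$. Otherwise $\eta_d\to0$, by comparison with larger $\Gamma$, since $\eta_d$ is nondecreasing in $\Pi$. The bound $\eta_d\le(\Pi/\Lambda)\rho_T^d$ makes the convergence uniform in $d$. Theorem 1 gives (13). ∎

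**Corollary 1.** *Consider the limit (1) with private seeds.*

*(a) The best cost of encoders that are linear for each value of the seed tends to $1/(1+(\Gamma\rho_T-\rho_A)_+)$. This is optimal if $\rho_A\ge\rho_T$.*

*(b) If $\rho_A<\rho_T$, the maximum in (13) is attained at*
$$d^*=\max\{1,\lceil\zeta\rceil\},\qquad\zeta=\frac{\log\frac{1-\rho_A}{\Gamma(1-\rho_T)}}{\log(\rho_T/\rho_A)}.$$
*The maximizer is unique unless $\zeta$ is a positive integer. Linear encoders are strictly suboptimal exactly when $\Gamma\rho_T(1-\rho_T)<\rho_A(1-\rho_A)$.*

*(c) If $\rho_A<\rho_T$, then $\eta_\infty>0$ for every $\Gamma>0$. As $\Gamma\to0$,*
$$\eta_\infty=\Theta(\Gamma^\chi),\qquad\chi=\frac{\log(1/\rho_A)}{\log(\rho_T/\rho_A)}.$$

*Proof.* For linear encoders, $\tau$ in (6) is supported on $d=1$, so $F(\tau)\le\eta_1$. Conversely, the encoders of Theorem 1 are linear when $D=1$. Put $y_d=\Gamma\rho_T^d-\rho_A^d$. If $\rho_A\ge\rho_T$, then $y_d\le\rho_T^{d-1}y_1$. This proves (a).

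If $\rho_A<\rho_T$, then $y_d>0$ for large $d$. The difference
$$y_d-y_{d+1}=\Gamma\rho_T^d(1-\rho_T)-\rho_A^d(1-\rho_A)$$
has the sign of $d-\zeta$, which proves (b).

For small $\Gamma$, the ratio $\Gamma\rho_T^{d^*}/\rho_A^{d^*}$ lies between $(1-\rho_A)/(1-\rho_T)>1$ and $\rho_T/\rho_A$ times that number. Hence $\eta_\infty=\Theta(\rho_A^{d^*})=\Theta(\Gamma^\chi)$. ∎

The degree $d^*$ is forced on every asymptotically optimal code.

**Corollary 2.** *Let $\rho_A<\rho_T$, and suppose $d^*$ is the unique maximizer. Take any sequence of codes whose worst-case costs tend to $1/(1+\eta_\infty)$ in the limit (1). Then the allocations (3) satisfy*
$$\frac1{MP_T}\sum_ma_{m,d^*}^2\to1.$$
*If $d^*\ge2$, the block lengths tend to infinity. In particular, zero-delay codes are then strictly suboptimal.*

*Proof.* By (6) and $F(\tau)\le\eta$, we have $\lambda:=F(\tau)\to\eta_\infty>0$. Write $\tau_d=A_d\rho_T^{d/2}$, so that $A_d^2\le M\sum_ma_{m,d}^2$ and $\|A\|^2\le\Pi$. Divide (14) by $\mu\Lambda$ and use $\mu\ge\lambda$:
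$$\sum_d\frac{A_d^2}\Pi\cdot\frac{(\Pi/\Lambda)\rho_T^d}{\lambda+\rho_A^d}\ge1.$$
The second factor converges uniformly in $d$ to $\Gamma\rho_T^d/(\eta_\infty+\rho_A^d)$. This equals 1 at $d^*$, and its supremum over the other degrees is less than 1. Hence $A_{d^*}^2/\Pi\to1$, which proves the first claim.

Now let $d^*\ge2$, and suppose that $N$ is constant along a subsequence. The space $\mathcal H_{d^*}$ is then finite dimensional, so we may assume that the function $e_{d^*}$ in (4) converges to some $e$ with $\mathbb E|e(S)|^2=N$. Use the attack (4), with identical allocations supported on $d^*$ and
$$B_{d^*}=\big(\Lambda\rho_A^{d^*}/(\Gamma\rho_T^{d^*})\big)^{1/2}.$$
Put $\nu_0=\eta_\infty/(\Gamma\rho_T^{d^*})$. Then $\nu(b)/\Lambda\to\nu_0$, and $(Y-\mathbb EY)/\sqrt{\Lambda\nu_0}$ converges in law and in second moment to
$$\sqrt{\eta_\infty}\,e(S)+G_0,$$
where $G_0\sim\mathcal N(0,I_N)$ is independent of $S$.

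This limit is not Gaussian. Indeed, $|e(u)|$ grows at least quadratically on an open cone, so $\mathbb E\exp(c|e(S)|^2)=\infty$ for every $c>0$. Differential entropy is upper semicontinuous under this mode of convergence. Therefore
$$\limsup I(V;Y)<\frac N2\log(1+\eta_\infty).$$
By (5), this contradicts the assumed limit of the costs. ∎

**Remark 1.** Take $\rho_T=0.99$, $\rho_A=0.5$ and $\Gamma=0.5$. In the limit, every linear code is blinded. The optimal degree is 7, with cost about $0.686$. With a common key, the strategies of [1, Theorem 1] give $1/(1+\Gamma\rho_T)\approx0.669$. Nonlinear coding thus recovers almost all the benefit of coordination in this example.

## IV. Problem Setting B: Deterministic Encoders

The seed in Theorem 1 serves only to produce the reference vector $R$. Any independent Gaussian observation at the receiver can take its place.

**Corollary 3.** *Suppose there are no seeds, but the receiver also observes $U_0=\sqrt{\rho_0}S+\sqrt{1-\rho_0}W_0$, with independent $W_0\sim\mathcal N(0,I_N)$ and $0<\rho_0<1$. Then the minimax cost is within $\rho_0+2\varepsilon^{1/4}$ of $1/(1+\eta)$.*

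*Proof.* Given $S$, the vectors $Y$ and $U_0$ are independent. Hence
$$I(S;Y,U_0)\le I(S;Y)-\frac N2\log(1-\rho_0).$$
This multiplies the lower bound on $J$ in (5) by $1-\rho_0$.

For the upper bound, silence transmitter 1 and use $R=\bar U_0/\sqrt{\rho_0}$. Then $\mathbb E|\mathsf P(R-\bar S)|^2\le L/\rho_0$ replaces (9). The rest of the proof is unchanged. ∎

With neither a seed nor such an observation, the following holds.

**Theorem 3.** *Consider a symmetric network with deterministic encoders and no observation at the receiver. Put $\sigma_T^2=(1-\rho_T)/\rho_T$ and $\sigma_A^2=(1-\rho_A)/\rho_A$.*

*(a) If $P_A\ge P_T$ and $K\ge\lceil\sigma_A/\sigma_T\rceil M$, then $J_{\rm det}=1$.*

*(b) There is an absolute constant $c_0$ such that, with all other parameters fixed,*
$$\limsup_{\rho_T\to1}J_{\rm det}\le\frac{\sigma^2}{\sigma^2+\Pi}+c_0\frac\Lambda\Pi. \tag{15}$$
*Consequently, for any $M,K,\rho_A,P_T,\sigma^2$, the uncoded strategy $X_m=\sqrt{P_T}\,U_m$ is strictly suboptimal if $P_A$ is small enough and then $\rho_T$ is close enough to 1.*

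*Proof.* (a) Let $\ell=\lceil\sigma_A/\sigma_T\rceil$. Rescale each observation to have the form $S$ plus noise, of variance $\sigma_T^2$ or $\sigma_A^2$. Let $S_0=S,S_1,\dots,S_\ell$ be jointly Gaussian standard vectors with pairwise covariance $-I/\ell$. They are exchangeable and sum to zero. The vectors $\theta_i=S_i+S/\ell$, $i\ge1$, are jointly independent of $S$. The adversaries can therefore generate them as common randomness.

Assign one adversary to each pair $(i,m)\in[1:\ell]\times[1:M]$, and silence the rest. It forms $\theta_i-U_k/\ell$ and adds independent Gaussian noise of variance $\sigma_T^2-\sigma_A^2/\ell^2$. The result is $S_i$ plus independent noise of variance $\sigma_T^2$. It applies $g_m$ to this vector, which respects its power constraint.

The output $Y$ is now symmetric in $\ell+1$ copies of the transmitter network. The vectors $\mathbb E[S_i\mid Y]$ are therefore equal. They sum to zero, so $\mathbb E[S\mid Y]=0$.

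(b) We first analyze an ideal system. In it, $U_m=S$, and the transmitters share an independent uniform index $\kappa\in[1:L]$, unknown to the adversaries and the receiver.

Take $L$ segments of length $n$, a multiple of $2^L$, and one extra symbol, so that $N=Ln+1$. The subscript $j$ now denotes a segment. Each transmitter is silent in segment $\kappa$ and in the extra slot. In the other segments it sends $\sqrt{P_T}\,C_\kappa$ times its observation. Thus
$$Y_j=V_j+\Omega_j,\qquad V_j=\sqrt\Pi\,1\{j\ne\kappa\}\,C_\kappa S_j+Z_j,$$
where the total jamming signal satisfies $\sum_j\mathbb E|\Omega_j|^2\le N\Lambda$. By Lemma 2 and Bessel's inequality,
$$\mathbb E\big[\langle C_\kappa S_j,\Omega_j\rangle^2\mid S,\Omega\big]\le|S_j|^2|\Omega_j|^2/L. \tag{16}$$

The receiver takes $\hat\kappa=\arg\min_j|Y_j|$. It forms $(cC_{\hat\kappa}Y_j)_j$, with $c=\sqrt\Pi/(\Pi+\sigma^2)$, and projects this vector onto the ball of radius $\sqrt{2N}$. It estimates the extra symbol by zero.

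Consider the event that, for every $j$, $|S_j|^2\le2n$ and $|V_j|^2/n$ is within $\Pi/10$ of $\Pi\,1\{j\ne\kappa\}+\sigma^2$. Its probability tends to one as $n\to\infty$. On this event, $\hat\kappa\ne\kappa$ requires
$$|\Omega_\kappa|^2\ge n\Pi/4\qquad\text{or}\qquad\max_j|\langle V_j,\Omega_j\rangle|\ge n\Pi/8 .$$
By Markov's inequality, the first has probability at most $4\Lambda/\Pi+o(1)$. By (16) and a union bound, the second occurs within this event with probability at most
$$\frac{64(2n\Pi/L+\sigma^2)N\Lambda}{(n\Pi)^2}=\frac{128\Lambda}\Pi+o(1).$$

Now expand the squared error of the unprojected estimate with the true index. Using $c^2\le1/\Pi$, and (16) for the cross term, its cost is at most
$$\frac{\sigma^2}{\sigma^2+\Pi}+\frac\Lambda\Pi+\frac2L+2\sqrt{\frac\Lambda{\Pi L}}+o(1).$$
On the event above, projection does not increase the error, and a wrong index costs at most 8 per symbol. The complementary event contributes $o(1)$. Letting $n\to\infty$ and then $L\to\infty$ gives the right side of (15) for the ideal system, with $c_0=1+8\cdot132$, uniformly over attacks.

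To remove the idealization, fix $L$ and $n$. Let transmitter $m$ use the index
$$1+(\lfloor\omega U_m(N)\rfloor\bmod L).$$
First suppose $\rho_T=1$. Given the adversaries' observations, $S(N)$ is Gaussian with a fixed positive variance. As $\omega\to\infty$, the common index therefore becomes uniform and independent of these observations, in total variation.

Next fix $\omega$ and let $\rho_T\to1$. The sum $\sum_mX_m$ converges in probability to its value at $\rho_T=1$. Since $\sigma^2>0$, the joint law of $S$, the adversaries' observations and $\sum_mX_m+Z$ converges in total variation. The decoder is bounded, so the cost converges uniformly over attacks in both limits. This proves (15).

Finally, against the uncoded strategy, the attack $X_k=-\sqrt{P_A}\,U_k$ forces
$$J\ge\frac{\sigma^2}{\sigma^2+(\sqrt{\Pi\rho_T}-\sqrt{\Lambda\rho_A})^2}$$
for every decoder. At $\rho_T=1$, this exceeds $\sigma^2/(\sigma^2+\Pi)$ by an amount of order $\sqrt\Lambda$ as $\Lambda\to0$. The excess in (15) has order $\Lambda$. ∎

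**Remark 2.** Part (a) and Corollary 1(c) show that the seed in Theorem 1 cannot simply be dropped. There are arbitrarily large networks in which every deterministic code is blinded, while one seeded transmitter keeps the cost bounded away from 1.

**Remark 3.** Theorem 2 of [1] is written with separate observation noise variances for the two groups, although its problem definition sets them equal. Part (b) shows that its conclusion, the optimality of uncoded transmission, does not hold in general when they differ.

## V. Discussion and Conclusion

We have determined the minimax distortion of large Gaussian sensor networks whose transmitters have private seeds but no common key. The game over all block codes and attacks reduces to the power allocation problem (2). In symmetric networks, a single degree is optimal.

The value of coordination depends on which group observes the source better. If the adversaries observe it at least as well as the transmitters, linear coding is asymptotically optimal, and a finite power ratio blinds the receiver. If the transmitters observe it better, by any fixed margin, they can use the source itself as a partial key. No finite power ratio then blinds the receiver.

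Three questions remain open. The first is the value of $J_{\rm det}$ in general. The second is the value when a few powerful adversaries dominate, so that $\varepsilon$ is not small. The third is the block length needed to approach (13). It must grow when the unique optimal degree exceeds one, but we have made no attempt to keep it small.

## Appendix A: Hermite Expansions

Let $H_0=1,\ H_1(x)=x,\ H_2,\dots$ be the Hermite polynomials, orthonormal under the standard Gaussian measure. Let $\mathcal H_d$ consist of the vector-valued maps on $\mathbb R^N$ whose coordinates are linear combinations of products $\prod_iH_{d_i}(u_i)$ with $\sum_id_i=d$. The following facts are classical; see [17].

**Lemma 1.** *Every square-integrable function of a standard Gaussian vector has an orthogonal expansion $\sum_{d\ge0}p_d$ with $p_d\in\mathcal H_d$. If $U,U'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, and $p\in\mathcal H_d$, then*
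$$\mathbb E[p(U)\mid U']=\varrho^dp(U').$$

We use this with $\varrho=\sqrt{\rho_j}$ for the pair $(U_j,S)$, and with $\varrho=\sqrt{\rho_j\rho_k}$ for two distinct sensors.

## Appendix B: Hurwitz–Radon Matrices

We recall a standard construction.

**Lemma 2.** *If $2^L$ divides $n$, there are real symmetric $n\times n$ matrices $C_1,\dots,C_L$ such that $C(w)=\sum_iw_iC_i$ satisfies*
$$\langle C(w)x,C(w')x\rangle=\langle w,w'\rangle\,|x|^2$$
*for all $w,w'\in\mathbb R^L$ and $x\in\mathbb R^n$.*

*Proof.* Take
$$C_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_{n/2^i}.$$
These matrices are symmetric, square to $I$ and anticommute. Hence $C(w)C(w')+C(w')C(w)=2\langle w,w'\rangle I$. ∎

## Appendix C: Properties of the Allocation Problem

**Lemma 3.** *Let $\psi(x)=1/(1+x^2)$ and $\delta=\sqrt\varepsilon$.*

*(i) If $0\le t'_d\le t_d$ for all $d$, then $F(t')\le F(t)$.*

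*(ii) The supremum in (2) may be restricted to finitely supported allocations.*

*(iii) If $\delta\le1$ and $b'_{k,d}=(1-\delta)b_{k,d}$ for $d\ge1$, then*
$$\nu(b')\ge\nu(b),\qquad(1+\delta)\nu(b')\ge\nu(b)+Q,\qquad\|s(b)-s(b')\|+\sqrt Q\le2\sqrt{\delta\,\nu(b')}.$$

*(iv) On $[0,\infty)$, $\psi$ is decreasing and $\tfrac23$-Lipschitz, and $\psi(x)\le\psi(x\sqrt{1+\delta})+\delta/4$.*

*Proof.* (i) Write $t'_d=u_dt_d$ with $u_d\in[0,1]$, and multiply each $b_{k,d}$ by $u_d$. The numerator in (2) does not increase, and the denominator does not decrease.

(ii) The function $\sqrt F$ is $1/\sigma$-Lipschitz on $\ell^2$, and truncations of $a$ approximate $t(a)$ in $\ell^2$.

(iii) We have $(b'_{k,0})^2\ge\max\{b_{k,0}^2,\delta P_k\}$, so $\nu(b')\ge\max\{\nu(b),\delta\Lambda\}$. Also $\|s(b)\|\le\sqrt\Lambda$ and $Q=\delta^2\Lambda$. The three inequalities follow.

(iv) The maximum of $|\psi'|$ is $3\sqrt3/8<2/3$. Moreover,
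$$\psi(x)-\psi(x\sqrt{1+\delta})\le\frac{\delta x^2}{(1+x^2)^2}\le\frac\delta4.\qquad∎$$
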